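# MINRES-QLP in floating-point arithmetic: backward error bounds for indefinite or singular symmetric systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** MINRES-QLP was designed for ill-conditioned or singular symmetric problems, but its derivation assumes orthogonal Lanczos vectors. We analyze the unpreconditioned, untruncated QLP iteration in floating-point arithmetic without reorthogonalization. No assumption is made on the rank, inertia, or conditioning of the matrix, or on the compatibility of the system.

Let $\varepsilon$ be the relative accuracy of inner products and matrix-vector products, and let the iteration limit $K$ be such that $K^3\varepsilon$ is sufficiently small. With a stopping rule based on its own scalar estimates, the method returns an exact least-squares solution for a matrix (not necessarily symmetric) at relative distance $O(1/K+K^4\varepsilon)$ from the given one. The first term disappears once $K$ exceeds a multiple of $\kappa\log(2\kappa/\varepsilon)$, where $\kappa$ is the condition number of the nonzero spectrum. If $\varepsilon$ is below a small multiple of $\mathit{tol}^5$, backward error $\mathit{tol}$ is reached in $O(1/\mathit{tol})$ iterations, and in $O(1/\sqrt{\mathit{tol}})$ iterations for positive semidefinite matrices. The constants are absolute but large.

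**Key words.** MINRES-QLP, Lanczos process, rounding errors, backward error, singular least-squares problem

**AMS subject classifications.** 65F10, 65F20, 65G50

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric and possibly singular, with $A\ne0$ and $b\neq0$. The *backward error* of an approximate solution $x$ of the least-squares (LS) problem $\min\|Ax-b\|$ is

$$\eta(x)\equiv\min\Big\{\frac{\|E\|}{\|A\|}\ :\ x\in\arg\min_{x'}\|(A+E)x'-b\|\Big\}.$$

This measure applies to compatible and incompatible systems alike [17, 18].

Paige and Saunders [15] asked whether MINRES is stable when its triangular factor is ill-conditioned. Sleijpen, Van der Vorst, and Modersitzki [16] showed that accuracy can indeed be lost. Choi, Paige, and Saunders [2] introduced MINRES-QLP to remove this defect and to treat singular problems. Their norm estimates are derived for orthonormal Lanczos vectors, and they leave open a threshold for the last QLP diagonal $\gamma_k^{(4)}$.

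In practice orthogonality is lost. Paige [10, 11, 12], Greenbaum [6], and Chen [1] explain the effect on the Lanczos process, and [12] shows that the process makes backward stable results available. Finite-precision guarantees for positive definite systems appear in [9, 19]. GMRES with modified Gram–Schmidt is backward stable for numerically nonsingular matrices [14], but it stores its whole basis.

Rates independent of conditioning have recently been found in exact arithmetic, for methods that minimize $\|b-Ax\|/(\|A\|\|x\|)$ over the Krylov subspace. Dereziński, Nakatsukasa, and Rebrova [4] obtain $O(1/k^2)$ for semidefinite $A$ with their method MINBERR, and name finite precision as an open direction. Dereziński, Mahoney, Meyer, and Musco [3] obtain $O(1/k)$ for symmetric $A$.

Here we show that the short recurrences of MINRES-QLP attain both rates for $\eta$ in floating-point arithmetic. We treat the unpreconditioned method, with QLP steps from the start, no truncation, and the stopping rule of section 6. If the iteration limit $K$ makes $K^3\varepsilon$ sufficiently small, the computed solution satisfies

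$$\eta(x)\le C\,(1/K+K^4\varepsilon)\qquad\text{for every symmetric $A$ and every $b$,}$$

with $C$ absolute. The term $1/K$ is present only if the iteration limit is reached, and this cannot happen if $K>C\kappa\log(2\kappa/\varepsilon)$. The rate $1/K^2$ for semidefinite $A$ needs a stronger condition on $\varepsilon$ (Theorem 6.4 and Corollary 6.7). We know of no earlier bound of this kind for a short-recurrence Krylov solver that covers all symmetric matrices. The results concern backward error only, and we do not claim that $x$ has minimum length.

There are two obstacles. The usual bound on the true residual exceeds the recurred estimate by a factor $\sqrt{k+1}$ [5], which Theorem 5.1 removes. More seriously, the computed Lanczos vectors can be linearly dependent, so $x_k\approx V_ky_k$ might be much shorter than $y_k$. Errors proportional to $\|y_k\|$ would then fail to be small backward errors. Theorems 5.2 and 6.5 exclude this cancellation for the iterate that is returned.

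### 1.1. Notation

Norms are 2-norms unless marked $F$. We use the standard model of floating-point arithmetic [7], with unit roundoff $\varepsilon_0$ and no underflow or overflow. We assume $\|\mathrm{fl}(Av)-Av\|\le\varepsilon_A\|A\|\|v\|$ and set $\varepsilon\equiv n\varepsilon_0+\varepsilon_A$. As in [2], $\kappa$ is the ratio of the largest and smallest nonzero singular values of $A$. In proofs we scale so that $\|A\|=\|b\|=1$.

The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. A hypothesis $a\ll1$ means that $a$ is below a sufficiently small absolute constant. At iteration $k$ we write

$$\delta\equiv k^2\varepsilon,$$

and we always assume $\delta\ll1$. We regard $\mathbb R^j$ as a subspace of $\mathbb R^{j+1}$ by appending a zero.

### 1.2. Overview

Sections 2 and 3 treat the Lanczos process and the tridiagonal subproblem. Section 4 accounts for the rounding errors in the QLP recurrences. Section 5 validates the norm estimates, and section 6 proves the backward error bounds.

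## 2. The Lanczos process

We use the ordering in which $\beta_jv_{j-1}$ is subtracted from $Av_j$ before $\alpha_j$ is computed. Until Remark 6.2 we assume $\beta_2,\dots,\beta_{k+1}>0$.

Write $V=[v_1\ \cdots\ v_{k+1}]$, and let $T=\underline{T_k}$ be the $(k+1)\times k$ tridiagonal matrix with diagonals $\alpha_j$ and off-diagonals $\beta_{j+1}$. Thus $T$ maps $\mathbb R^j$ into $\mathbb R^{j+1}$ for $j\le k$, and $v^TTz=z^TTv$ for $v,z\in\mathbb R^k$. Paige [10] proved that the computed quantities satisfy $\|v_j\|=1+O(\varepsilon)$ and

$$AV=VT+F\ \text{ on }\mathbb R^k,\qquad \|Fe_j\|\lesssim\varepsilon,\qquad \beta_{j+1}|v_j^Tv_{j+1}|\lesssim\varepsilon,\qquad\|T\|\lesssim1. \tag{2.1}$$

These relations survive $O(\varepsilon)$ changes in the $v_j$, $\alpha_j$, and $\beta_j$. For the analysis we may therefore take $v_1=b$ and $\|v_j\|=1$, so that $\|V\|\le\sqrt{k+1}$.

### 2.1. Properties of the computed vectors

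Write $V^TV=I+U+U^T$ with $U$ strictly upper triangular. Then $\|U\|\le k$ and $Ue_1=0$.

**Lemma 2.1** (Paige [10]). *The matrix $H\equiv TU-UT$, acting on $\mathbb R^k$, is upper triangular, and $\|H\|_F\lesssim k\varepsilon$.*

*Proof.* The entries below the diagonal vanish because $T$ is tridiagonal. The diagonal entries are $\beta_jv_{j-1}^Tv_j-\beta_{j+1}v_j^Tv_{j+1}$, with $v_0=0$. For $i<j$, expanding $v_i^TAv_j=v_j^TAv_i$ by (2.1) gives $H_{ij}=v_i^TFe_j-v_j^TFe_i$. All entries are therefore $O(\varepsilon)$. ∎

The next lemma is Chen's construction [1, section 5], which iterates Paige's augmentation [11]. Appendix A gives a proof with explicit powers of $k$.

**Lemma 2.2** (an orthonormal model of $V$). *Let $S\equiv(I+U)^{-1}U$ and $\mathcal A\equiv I_{k+1}\otimes A$. Let $Z$ have block rows $V(I-S)S^j$, $j=0,\dots,k$. Then $Z^TZ=I$, and on $\mathbb R^k$,*

$$\|TS-ST\|_F\lesssim k\varepsilon,\qquad\|\mathcal AZ-ZT\|_F\lesssim\delta .$$

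*There is a symmetric $\widetilde A$ with $\|\widetilde A-\mathcal A\|\lesssim\delta$ and $\widetilde AZ=ZT$ on $\mathbb R^k$.*

We compare $Z$ with $V$ through $Y\equiv Z-\left[\begin{smallmatrix}V\\0\end{smallmatrix}\right]$. The first block of $Yv$ is $-VSv$, and the other blocks together have norm $\|Sv\|\le\|v\|$. Hence

$$\big|\|Vv\|-\|v\|\big|\le\|Yv\|\lesssim\sqrt k\,\|Sv\|, \tag{2.2}$$

$$Ye_1=0,\qquad \mathcal AY=YT+F'\ \text{ on }\mathbb R^k,\qquad\|F'\|_F\lesssim\delta. \tag{2.3}$$

The matrices for an earlier iteration are restrictions of these, apart from zero rows.

### 2.2. Vectors whose norms are preserved

Although $V$ may be rank-deficient, it is nearly isometric on one family of vectors. The following is an analogue, off the real axis, of Paige's theorem on Ritz vectors (see [1, Theorem 4.1]).

**Lemma 2.3.** *Let $\rho>0$, and let $w\in\mathbb C^{k+1}$ satisfy $w^T(T-\mathrm i\rho)v=0$ for all $v\in\mathbb R^k$. Then*

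$$\big|\|Vw\|^2-\|w\|^2\big|\lesssim(\delta/\rho)\|w\|^2 .$$

*Proof.* If $w_1=0$ then $w=0$, so assume $w_1\ne0$. Put $\tilde w=U^Tw$. Then $\tilde w_1=0$, and $\tilde w^T(T-\mathrm i\rho)v=-w^THv$ for $v\in\mathbb C^k$.

Let a superscript $(j)$ denote truncation to the first $j\le k$ entries. Since $H$ is upper triangular,

$$\beta_{j+1}(w_j\tilde w_{j+1}-w_{j+1}\tilde w_j)=\tilde w^T(T-\mathrm i\rho)w^{(j)}-w^T(T-\mathrm i\rho)\tilde w^{(j)}=-w^{(j)T}Hw^{(j)} .$$

The imaginary part of $w^T(T-\mathrm i\rho)\overline{w^{(j)}}=0$ gives $\beta_{j+1}|w_jw_{j+1}|\ge\rho\|w^{(j)}\|^2>0$. Dividing, we obtain

$$\Big|\frac{\tilde w_{j+1}}{w_{j+1}}-\frac{\tilde w_j}{w_j}\Big|\le\frac{\|H\|}{\rho}.$$

Thus $|\tilde w_j|\le k\|H\||w_j|/\rho$ for all $j$. Finally, $\|Vw\|^2-\|w\|^2=2\,\mathrm{Re}(\tilde w^T\bar w)$. ∎

## 3. The MINRES subproblem

This section is in exact arithmetic. It applies to any $T$ of the above form with positive off-diagonals and $\|T\|\lesssim1$. Define

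$$y_k\equiv\arg\min_{y\in\mathbb R^k}\|e_1-Ty\|,\qquad q_k\equiv e_1-Ty_k,\qquad\phi_k\equiv\|q_k\|,\qquad\chi_k\equiv\|y_k\|,$$

with $y_0=0$ and $q_0=e_1$. We omit the subscript $k$ where possible. We have $q^TT=0$ and $\phi>0$, and $\chi>0$ if $k\ge2$.

Identify a polynomial $f$ of degree at most $k$ with the vector $f(T)e_1\in\mathbb R^{k+1}$. Then $T$ is multiplication by $t$, and $q(t)=1-ty(t)$. Define

$$G_\lambda f\equiv\frac{f(t)-f(\lambda)}{t-\lambda},\qquad G\equiv G_0,\qquad a_j\equiv Ge_{j+1}\in\mathbb R^j,\qquad\Gamma_k^2\equiv\sum_{j\le k}\|a_j\|^2=\|G\|_F^2 .$$

Then $Ge_1=0$, $GT=I$, and $y=-Gq$. In particular $\Gamma_k\gtrsim1$ for $k\ge1$. Since $\mathrm{range}(T)=q^\perp$,

$$\Gamma_k^2=\chi^2/\phi^2+\|T^\dagger\|_F^2,\qquad\|G\|\le\chi/\phi+\|T^\dagger\|. \tag{3.1}$$

### 3.1. Splitting the residual

A vector has small LS backward error when its residual is close to an approximate nullvector. We therefore define, for $\rho>0$ and $\chi>0$,

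$$\Phi(\rho)^2\equiv\min_{z\in\mathbb R^k}\Big(\|q-z\|^2+\frac{\|Tz\|^2}{\rho^2}\Big),\qquad
\nu_k^2\equiv\frac{\Phi(\phi/\chi)^2}{\chi^2}=\min_{z\in\mathbb R^k}\Big(\frac{\|q-z\|^2}{\chi^2}+\frac{\|Tz\|^2}{\phi^2}\Big).$$

The number $\nu_k$ is a projected form of the Karlson–Waldén estimate [8]. Taking $z=0$ gives $\Phi\le\phi$ and $\nu_k\le\phi/\chi$.

**Lemma 3.1** (the optimal splitting). *Let $z$ attain $\Phi(\rho)$, and put $g=q-z$, $h=Tz/\rho$, and $w=g+\mathrm ih$. Then $\|z\|\le2\phi$, $\|w\|=\Phi(\rho)$, and $w$ satisfies the hypothesis of Lemma 2.3. Moreover,*

$$\Phi(\rho)\,|1/q(\mathrm i\rho)-1|\le\rho\chi. \tag{3.2}$$

*Proof.* The first two claims follow from the definitions. For $v\in\mathbb R^k$, optimality gives $h^TTv=\rho g^Tv$, while $q^TT=0$ gives $g^TTv=-z^TTv=-\rho h^Tv$. Hence $w^TTv=\mathrm i\rho\,w^Tv$, and so $w^Tf=w_1f(\mathrm i\rho)$ for every $f$.

Now $h^Tq=0$ and $g^Tz=\|h\|^2$, so $w_1q(\mathrm i\rho)=w^Tq=\Phi^2>0$. Therefore $|w^Ty|=\Phi^2|y(\mathrm i\rho)/q(\mathrm i\rho)|$. Since $|w^Ty|\le\Phi\chi$, this gives (3.2). ∎

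**Lemma 3.2** (a bound for every $T$). *If $k\ge2$, then $\nu_k\lesssim1/k$.*

*Proof.* Let $J$ be a symmetric tridiagonal matrix of order $k+1$ whose first $k$ columns are $T$. Then $Jq$ is a multiple of $e_{k+1}$. Let $N=\mathrm{diag}(0,1,\dots,k)$. Since $Ne_1=0$ and $q^TJN^2y=0$,

$$\|Nq\|^2=-q^TN^2Jy=q^T(JN^2-N^2J)y .$$

The commutator is skew-symmetric and tridiagonal, with $(j,j+1)$ entry $(2j-1)\beta_{j+1}$. Its product with $q$ therefore has norm $\lesssim\beta_2|e_1^Tq|+\|Nq\|$. The equation $q^TTe_2=0$ gives $\beta_2|e_1^Tq|\lesssim\|Nq\|$. Hence $\|Nq\|\lesssim\chi$.

Take $z=(I-N/k)q\in\mathbb R^k$. Then $\|q-z\|\lesssim\chi/k$. Also $(I-N/k)Jq=0$, so $\|Tz\|=\|(JN-NJ)q\|/k\lesssim\phi/k$. ∎

### 3.2. Harmonic Ritz values

Suppose the last entry of $q$ is nonzero. We can then choose the last diagonal entry of $J$ so that $Jq=0$. The other eigenvalues $\theta_1,\dots,\theta_k$ of $J$ are the harmonic Ritz values [13]. The spectral decomposition of $J$ gives weights $\omega_i>0$ with

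$$q(t)=\prod_i(1-t/\theta_i),\qquad\|f\|^2=\phi^2f(0)^2+\sum_i\omega_if(\theta_i)^2\quad(\deg f\le k). \tag{3.3}$$

Put $\Sigma_1=\sum\theta_i^{-1}$, $\Sigma_2=\sum\theta_i^{-2}$, and $\ell=(\Sigma_1^2+\Sigma_2)^{1/2}$. Then

$$\ell^2=2q'(0)^2-q''(0),\qquad\chi^2=\phi^2\Sigma_1^2+\sum_i\omega_i/\theta_i^2. \tag{3.4}$$

The last entry of $q$ vanishes for at most one value of $\alpha_k$. In that case $q_k=q_{k-1}$ still has real zeros, (3.4) still defines $\ell$, and the next two lemmas follow by continuity in $\alpha_k$.

**Lemma 3.3** (the scale $1/\ell$). *If $\chi>0$, then*

$$0<\ell\le2\Gamma_k,\qquad\ell^2\phi\le4\Gamma_k\chi,\qquad\Phi(1/\ell)\le5\chi/\ell .$$

*For each $M\ge1$ there is $C(M)$, depending only on $M$, such that $\|G_\lambda y\|\le C(M)\Gamma_k\chi$ for real $|\lambda|\le M/\ell$.*

*Proof.* As $q\neq1$, we have $\ell>0$. Also $\ell^2=2y'(0)+2\Sigma_1^2$. By (3.3), $\phi|y'(0)|\le\|Gy\|\le\Gamma_k\chi$. By (3.4) and (3.1), $\phi\Sigma_1^2\le\chi^2/\phi\le\Gamma_k\chi$. This proves the second inequality, and the first follows from $\chi/\phi\le\Gamma_k$.

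For the third, put $t_i=1/(\ell\theta_i)$ and $s^2=\sum t_i^2$, so that $(\sum t_i)^2=1-s^2$.

- If $s^2\ge3/4$, then $|q(\mathrm i/\ell)|^2\ge1+s^2\ge7/4$.
- Otherwise $1/q(\mathrm i/\ell)$ has argument $\sum\arctan t_i$. This is within $s^3/3<0.22$ of $\sum t_i$, so its modulus lies in $[0.28,1.22]$.

In both cases $|1/q(\mathrm i/\ell)-1|\ge1/5$, and (3.2) applies.

Finally let $q^{[i]}(t)=q(t)/(1-t/\theta_i)$. Direct substitution gives

$$(G_\lambda y)(0)=\frac{1-q(\lambda)-\Sigma_1\lambda}{\lambda^2},\qquad(G_\lambda y)(\theta_i)=\frac1{\theta_i}\cdot\frac{q^{[i]}(\lambda)-1}{\lambda}.$$

Both are polynomials in $\lambda$. From $|1-\zeta|\le\exp(-\mathrm{Re}\,\zeta+|\zeta|^2/2)$, the values $|q(\lambda)|$ and $|q^{[i]}(\lambda)|$ are at most $\exp(2M+M^2/2)$ on the circle $|\lambda|=M/\ell$. By the maximum principle, (3.3), and (3.4), $\|G_\lambda y\|$ is at most a function of $M$ times $\ell^2\phi+\ell\chi\le6\Gamma_k\chi$. ∎

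**Lemma 3.4** (nearly semidefinite $T$). *Let $k\ge2$. Suppose $v^TTv\ge-\delta'\|v\|^2$ on $\mathbb R^k$, where $\delta'\ge0$ and $\delta'\Gamma_k^2\ll1$. Then $\nu_k\le7/\|G\|$.*

*Proof.* Let $\theta=\min|\theta_i|$. By (3.3),

$$\|v-v(0)q\|\le\|Tv\|/\theta\qquad(v\in\mathbb R^k).$$

The choice $v=Te_1$ shows that $\theta\le\|T\|$.

Let $u_i$ be a unit eigenvector of $J$ for $\theta_i$. Since $u_i\perp q$, we have $u_i=TGu_i$. Hence $1/\theta_i=(Gu_i)^TT(Gu_i)\ge-\delta'\|Gu_i\|^2$. Summing over the negative $\theta_i$ gives

$$1/\theta\le\sum_i1/|\theta_i|\le\Sigma_1+2\delta'\Gamma_k^2\le\chi/\phi+1/(2\theta),$$

so $1/\theta\le2\chi/\phi$.

Now let $v$ be a unit vector with $\|Tv\|=\sigma\equiv\sigma_{\min}(T)$. If $\sigma\le\theta/2$, then $|v(0)|\phi\ge1/2$, and $z=v/v(0)$ satisfies $\|q-z\|\le2\phi\sigma/\theta$ and $\|Tz\|\le2\phi\sigma$. If $\sigma>\theta/2$, then $z=0$ satisfies the same bounds. Thus $\nu_k\le6\sigma$. Together with $\nu_k\le\phi/\chi$ and (3.1), this gives the result. ∎

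### 3.3. Consecutive residuals

The number $\Gamma_k$ can grow arbitrarily in one step. The next lemma covers such a step.

**Lemma 3.5.** *Let $m\ge1$, $B\ge1$, and $\Gamma_{m-1}\le B\|a_m\|$. There is a scalar $\pi$ such that*

$$y_m/\phi_m^2=y_{m-1}/\phi_{m-1}^2-\pi a_m, \tag{3.5}$$

*and for each $j\in\{m-1,m\}$ there is $z_j\in\mathbb R^m$ with*

$$\|q_j-z_j\|\le5B|\pi|\phi_j^2,\qquad\|Tz_j\|\le3\phi_j/\|a_m\|,\qquad\|z_j\|\le3\phi_j .$$

*Proof.* Let $p_i$ be the value at zero of the polynomial $e_i$, so that $p^Tf=f(0)$. Then $q_j=\phi_j^2(p_1,\dots,p_{j+1})^T$. Applying $-G$ gives (3.5) with $\pi=p_{m+1}$.

The sequence $p$ solves $\beta_ip_{i-1}+\alpha_ip_i+\beta_{i+1}p_{i+1}=0$ for $2\le i\le m$. Let $p'$ be a second solution, with Wronskian $\beta_{i+1}(p_ip'_{i+1}-p'_ip_{i+1})=1$. The column $Ge_j$ is determined by rows $2,\dots,m+1$ of $TGe_j=e_j-p_je_1$, and substitution shows that

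$$G_{ij}=p_ip'_j-p'_ip_j\qquad(i<j).$$

Let $\bar p$ and $\bar p'$ hold the first $m$ entries of $p$ and $p'$. Adding a multiple of $p$ to $p'$, we arrange $\bar p\perp\bar p'$. Lagrange's identity then gives $\Gamma_{m-1}=\|\bar p\|\|\bar p'\|$. We also have

$$a_m=p'_{m+1}\bar p-\pi\bar p',\qquad\|\bar p\|=1/\phi_{m-1},\qquad\chi_{m-1}\le\Gamma_{m-1}/\|\bar p\| .$$

If $2B|\pi|\ge\|\bar p\|$, put $z=0$. Otherwise $\|\pi\bar p'\|\le\|a_m\|/2$, so $|p'_{m+1}|\|\bar p\|\ge\|a_m\|/2$. In this case put $z=(a_m+\pi y_{m-1})/p'_{m+1}$, for which

$$Tz=\frac{e_{m+1}-\pi q_{m-1}}{p'_{m+1}},\qquad\bar p-z=\frac{\pi(\bar p'-y_{m-1})}{p'_{m+1}} .$$

In both cases $\|\bar p-z\|\le4B|\pi|$, $\|Tz\|\le3\|\bar p\|/\|a_m\|$, and $\|z\|\le3\|\bar p\|$. Take $z_j=\phi_j^2z$. ∎

## 4. Effects of rounding errors in MINRES-QLP

In exact arithmetic, iteration $k$ of MINRES-QLP [2, section 5] updates

$$Q_k[\,T\ \ \beta_1e_1]=\begin{bmatrix}R_k&t_k\\0&\phi_k\end{bmatrix},\qquad R_kP_k=L_k,\qquad W_k=[v_1\cdots v_k]P_k,\qquad L_ku_k=t_k,\qquad x_k=W_ku_k .$$

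It applies one new left reflector $(c_k,s_k)$ and at most two right reflectors. The last diagonal of $L_k$ is $\gamma_k^{(4)}$. From now on $x_k$ is the computed iterate, and $\hat\phi_k$, $\hat\chi_k$, $\hat\gamma_k$ are the computed values of $\phi_k$, $\|u_k\|$, $|\gamma_k^{(4)}|$.

Section 3 depends on symmetric tridiagonal structure, so our account of the rounding errors must preserve it.

**Lemma 4.1** (the computed iterates). *Relative changes of size $O(\varepsilon)$ can be made in the $\alpha_j$ and $\beta_j$, once for the whole run, so that the following holds for the resulting $T$. For each $k$ there are $\tilde y_k,d_k\in\mathbb R^k$ such that, with $\tilde\chi_k\equiv\|\tilde y_k\|$,*

$$\hat\phi_k=(1+O(k\varepsilon))\phi_k,\qquad\hat\chi_k=(1+O(k\varepsilon))\tilde\chi_k, \tag{4.1}$$

$$\|x_k-V\tilde y_k\|\lesssim k^{3/2}\varepsilon\tilde\chi_k, \tag{4.2}$$

$$T\tilde y_k=e_1-q_k+\xi_k,\qquad\|\xi_k\|\lesssim k\varepsilon\tilde\chi_k, \tag{4.3}$$

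$$\|d_k\|=1/\hat\gamma_k,\qquad\|Td_k-f_k\|\lesssim k\varepsilon\|d_k\|. \tag{4.4}$$

*Here $f_k$ is a unit vector in $\mathrm{span}\{q_{k-1},e_{k+1}\}$ orthogonal to $q_k$, so $f_1,\dots,f_k$ form an orthonormal basis of $\mathrm{range}(T)$.*

*Proof.* Rescale each computed cosine–sine pair to unit length, which is a relative change $O(\varepsilon)$. Let $Q_k$ and $P_k$ be the resulting orthogonal matrices.

*Left reflectors.* With $c_0=-1$ and $s_0=0$, the operations that produce $(c_j,s_j)$ give

$$(c_j/s_j)\,\beta_{j+1}=-s_{j-1}c_{j-2}\beta_j^\circ-c_{j-1}\alpha_j^\circ,$$

where $\alpha_j^\circ$ and $\beta_j^\circ$ are relative $O(\varepsilon)$ perturbations of $\alpha_j$ and $\beta_j$. By induction, $Q_k$ is the exact QR transformation of the tridiagonal matrix $T^\circ$ whose $j$th column has entries $\beta_j^\circ,\alpha_j^\circ,\beta_{j+1}$. Write

$$Q_k[\,T^\circ\ \ e_1]=\begin{bmatrix}R^\circ&t^\circ\\0&\phi^\circ\end{bmatrix}.$$

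The computed $R_k$ is within $O(\varepsilon)$ of $R^\circ$. The entries of $t^\circ$ and $\phi^\circ$ are products of sines and cosines, so they are computed with relative error $O(k\varepsilon)$.

Let $D$ be diagonal, with $D_{11}=1$ and $D_{jj}/D_{j-1,j-1}=(\beta_j/\beta_j^\circ)^{1/2}$. (For the last $\beta_j$ of the run, set $\beta_j^\circ=\beta_j$.) We take $T=D^{-1}T^\circ D$, which has the required symmetric form.

Let $p$ and $p^\circ$ be the left nullvectors of $T$ and $T^\circ$ with first entry 1. Then $p=Dp^\circ$, an entrywise relative change $O(k\varepsilon)$. With $\bar p=(p_1,\dots,p_k)^T$ we have

$$\phi_k=\frac1{\|p\|},\qquad e_1-q_k=\frac{\big(\sum_{i>1}p_i^2,\,-p_2,\dots,-p_{k+1}\big)^T}{\|p\|^2},\qquad f_k\ \propto\ e_{k+1}-\frac{p_{k+1}\bar p}{\|\bar p\|^2}.$$

The same formulas with $p^\circ$ give $\phi^\circ$, $Q_k^T\left[\begin{smallmatrix}t^\circ\\0\end{smallmatrix}\right]$, and $Q_k^Te_k$. No cancellation occurs in them. Corresponding quantities therefore agree entrywise to relative accuracy $O(k\varepsilon)$, for a suitable sign of $f_k$.

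*Right reflectors.* There are at most $2k$ of these. Each commits an error $O(\varepsilon)$ in the banded factor and $O(\sqrt k\,\varepsilon)$ in $W_k$. The computed matrices thus satisfy

$$\|L_k-R^\circ P_k\|\lesssim k\varepsilon,\qquad\|W_k-VP_k\|_F\lesssim k^{3/2}\varepsilon .$$

The computed $u_k$ results from forward substitution with the banded $L_k$, because an entry is recomputed whenever its row changes. So $\|L_ku_k-t_k\|\lesssim\varepsilon\|u_k\|$, and $\|t_k\|\lesssim\|u_k\|$. The vector $x_k$ is a recursive sum of the $k$ terms of $W_ku_k$, with error $\lesssim k\varepsilon\|W_k\|_F\|u_k\|$.

Put $\tilde y_k=P_ku_k$. These estimates give (4.1)–(4.3). For (4.4), take $d_k=\pm P_ke_k/\hat\gamma_k$, and use $L_ke_k=\pm\hat\gamma_ke_k$ and $\hat\gamma_k\lesssim1$. ∎

Below, $T$ is always this matrix, and sections 2 and 3 apply to it. We set $x_0=0$, $\tilde y_0=0$, and $\hat\chi_0=0$.

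*Remark 4.1.* Estimate (4.2) is where the right reflectors matter. MINRES forms $[v_1\cdots v_k]R_k^{-1}$, and the corresponding bound contains the condition number of $R_k$ [16].

## 5. Norm estimates

### 5.1. Residual norm

**Theorem 5.1** (accuracy of $\hat\phi_k$). *For every symmetric $A$ and every $k$ with $\delta\ll1$,*

$$\|b-Ax_k-Vq_k\|\lesssim\delta\tilde\chi_k,\qquad\big|\|Vq_k\|-\phi_k\big|\lesssim\delta\tilde\chi_k .$$

*Hence, in unscaled form, $\big|\|b-Ax_k\|-\hat\phi_k\big|\lesssim k^2\varepsilon\,(\|A\|\hat\chi_k+\hat\phi_k)$.*

*Proof.* The first bound follows from (2.1), (4.2), and (4.3). By (4.3) and Lemma 2.1,

$$Uq=-TU\tilde y+H\tilde y+U\xi .$$

The first term is orthogonal to $q$. Therefore $\big|\|Vq\|^2-\phi^2\big|=2|q^TUq|\lesssim\phi\,\delta\tilde\chi$. Divide by $\|Vq\|+\phi$. ∎

### 5.2. Solution norm

**Theorem 5.2** (accuracy of $\hat\chi_k$). *If $\delta\Gamma_k\ll1$, then $\|Yy_k\|\le\chi_k/8$, and both $\chi_k$ and $\|x_k\|$ lie in $[\tilde\chi_k/2,\,2\tilde\chi_k]$.*

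*Proof.* For the first claim we may assume $\chi>0$. Take $\ell$ from Lemma 3.3, and put $M=480$ and $\Lambda=M/\ell$. Let $\Pi$ be the spectral projector of $\mathcal A$ for $[-\Lambda,\Lambda]$.

*Small eigenvalues.* Let $u$ be a unit eigenvector of $\mathcal A$ with eigenvalue $\lambda\in[-\Lambda,\Lambda]$. Since $y=(T-\lambda)G_\lambda y+y(\lambda)e_1$, equation (2.3) gives

$$u^TYy=-u^TF'G_\lambda y .$$

Summing squares over an orthonormal eigenbasis and using Lemma 3.3, we get $\|\Pi Yy\|\le\|F'\|_F\,C(M)\Gamma_k\chi\lesssim\delta\Gamma_k\chi$.

*Large eigenvalues.* Take $z,g,h,w$ from Lemma 3.1 with $\rho=1/\ell$. Since $\delta\ell\le2\delta\Gamma_k\ll1$, Lemma 2.3 gives $\|Vw\|\le2\|w\|$. Hence $\|Yg\|$ and $\|Yh\|$ are at most $3\Phi(\rho)\le15\chi/\ell$.

From $Ty=e_1-g-z$ and (2.3),

$$\mathcal AYy=-Yg-Yz+F'y,\qquad\mathcal AYz=\rho Yh+F'z .$$

It follows, using Lemma 3.3 again, that

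$$\|(I-\Pi)Yy\|\le\frac{\|Yg\|+\|F'\|\chi}{\Lambda}+\frac{\rho\|Yh\|+2\|F'\|\phi}{\Lambda^2}\le\frac{30\chi}M+O(\delta\Gamma_k)\chi .$$

The two parts together give $\|Yy\|\le\chi/8$.

Finally $\tilde y-y=G\xi$ by (4.3). So $\|\tilde y-y\|$ and $\|V(\tilde y-y)\|$ are $O(\delta\Gamma_k)\tilde\chi$. The remaining claims follow from (2.2) and (4.2). ∎

## 6. Stopping conditions and backward errors

Choose an iteration limit $K$ and a tolerance $\tau$ with

$$C_0K^3\varepsilon\le\tau\le1, \tag{6.1}$$

where $C_0$ is a sufficiently large absolute constant. In the proofs of Lemma 6.1 through Theorem 6.6, hidden constants do not depend on $C_0$.

The method stops at the first iteration $m\ge1$ at which a condition in Table 6.1 holds. The conditions are tested in order. Only the product $\tau\Vert A\Vert$ is needed as input.

*Table 6.1. Stopping conditions.*

| | Condition | Vector returned |
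|---|---|---|
| S1 | $\hat\phi_m\le\tau\Vert A\Vert\hat\chi_m$ | $x_m$ |
| S2 | $\hat\gamma_m\le\tau\Vert A\Vert/8$ | whichever of $x_{m-1},x_m$ has the larger $\hat\chi_j/\hat\phi_j^2$ |
| S3 | $m=K$ | $x_m$ |

If $\hat\gamma_m=0$ exactly, $x_m$ is not formed, and the method stops by S2 with $x_{m-1}$. Conditions S1 and S2 are versions of the residual test and the condition number test of [2].

**Lemma 6.1** (what the tests control). *Assume (6.1). If neither S1 nor S2 holds at iterations $1,\dots,k$, then*

$$\Gamma_k\lesssim\sqrt k/\tau,\qquad\chi_k=(1+O(1/C_0))\hat\chi_k,\qquad\chi_k/\phi_k\le3/(2\tau).$$

*In particular $\delta\Gamma_k\lesssim1/C_0$, so Theorem 5.2 applies.*

*Proof.* We have $T^\dagger f_j=d_j-T^\dagger(Td_j-f_j)$ and $\|d_j\|<8/\tau$. By (4.4),

$$\|T^\dagger\|_F\le(8\sqrt k/\tau)\big(1+O(k\varepsilon)\|T^\dagger\|_F\big),$$

so $\|T^\dagger\|_F\lesssim\sqrt k/\tau$. The second claim now follows from $y_k=\tilde y_k-T^\dagger\xi_k$. The third holds because S1 fails, and (3.1) gives the first. ∎

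### 6.1. From the subproblem to the original problem

The perturbation in the next lemma combines the two classical rank-one perturbations of [17].

**Lemma 6.2.** *Let $j\le k$ and $\|x_j\|\ge\tilde\chi_j/2$. Suppose $z\in\mathbb R^k$ satisfies $\|V(q_j-z)\|\le\nu\tilde\chi_j$ and $\|AVz\|\le\nu\phi_j$. Then $\eta(x_j)\lesssim\nu+\delta$.*

*Proof.* Write $x=x_j$. By Theorem 5.1,

$$b-Ax=Vz+e,\qquad\|e\|\lesssim(\nu+\delta)\|x\|,\qquad\|Vz\|\ge\phi_j-O(\nu+\delta)\|x\| .$$

If $\|Vz\|<\phi_j/2$, then $x\ne0$ and $\|b-Ax\|\lesssim(\nu+\delta)\|x\|$. In this case $E=(b-Ax)x^T/\|x\|^2$ suffices.

Otherwise let $E_1=ex^T/\|x\|^2$, with $E_1=0$ if $x=0$ (in which case $e=0$). Let $\Pi$ be the orthogonal projector onto $(Vz)^\perp$, and put $A'=\Pi(A+E_1)$. Then $A'x=\Pi b$, so $b-A'x\perp\mathrm{range}(A')$. Moreover $\|A'-A\|\le\|AVz\|/\|Vz\|+\|E_1\|\lesssim\nu+\delta$. ∎

**Lemma 6.3.** *If $k\ge2$ and $\delta\Gamma_k\ll1$, then $\eta(x_k)\lesssim\nu_k+\delta$.*

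*Proof.* By Theorem 5.2 we may use Lemma 6.2. Put $\rho=\phi/\chi$. If $\rho\le\delta$, take $z=0$ and use Theorem 5.1. Otherwise take $z$ from Lemma 3.1. Lemma 2.3 shows that $\|Vg\|$ and $\|Vh\|$ are $\lesssim\Phi(\rho)=\nu_k\chi$. Hence $\|AVz\|\le\rho\|Vh\|+2\|F\|\phi\lesssim(\nu_k+\delta)\phi$. ∎

### 6.2. Rates independent of conditioning

**Theorem 6.4.** *Assume (6.1), and suppose neither S1 nor S2 holds at iterations $1,\dots,k$. Then*

$$\eta(x_k)\lesssim1/k .$$

*If in addition $A$ is positive semidefinite and $\tau^2\ge C_0K^3\varepsilon$, then $\eta(x_k)\lesssim1/k^2$.*

*Proof.* The choice $E=-A$ shows that $\eta\le1$, so let $k\ge2$. The first bound follows from Lemmas 3.2, 6.1, and 6.3, because $\delta\le1/k$.

If $A$ is semidefinite, then $\widetilde A+\delta'I$ is positive definite for some $\delta'\lesssim\delta$. Hence $v^TTv\ge-\delta'\|v\|^2$ on $\mathbb R^k$. Also $\delta\Gamma_k^2\lesssim k^3\varepsilon/\tau^2\le1/C_0$. Lemmas 3.4 and 6.3 give $\eta(x_k)\lesssim1/\|G\|+\delta$.

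We now use [4, Theorem 4.1]: for positive semidefinite $B$ and $c\ne0$, the $k$th Krylov subspace of $(B,c)$ contains a nonzero $x$ with $\|c-Bx\|\lesssim\|B\|\|x\|/k^2$. Applied to $\widetilde A+\delta'I$ and $Ze_1$, it gives a nonzero $v\in\mathbb R^k$ with $\|e_1-Tv\|\lesssim(k^{-2}+\delta)\|v\|$.

Since $v=-G(e_1-Tv)$, we obtain $1/\|G\|\lesssim k^{-2}+\delta$. Both occurrences of $\delta$ are absorbed, because $\delta\|G\|\lesssim1/C_0$. ∎

*Remark 6.1.* In exact arithmetic, for semidefinite $A$ and $k\ge2$ before termination, the same lemmas give

$$\eta(x_k)\lesssim\inf_{0\ne x\in\mathcal K_k(A,b)}\frac{\|b-Ax\|}{\|A\|\|x\|}.$$

So on every such problem, the LS backward error of MINRES is at most a constant times the quantity that MINBERR minimizes.

*Example 6.1* (the order $1/k$ is optimal within the Krylov subspace). Let $A$ be tridiagonal of order $n\ge2k+2$, with zero diagonal and off-diagonals $1/2$, and let $b=e_1$. The entries of $G$ have modulus at most 2, so $\Gamma_j\lesssim j$.

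Let $x\in\mathcal K_k(A,b)$ have backward error $\eta\ll1/k$, attained by $E$. Put $r=b-Ax$ and $z=r-Ex$. Then $\|Az\|\le\eta\|z\|$. Since $x=-Gr$, we also have $\|r-z\|\lesssim\eta k\|r\|$.

Let $D$ be diagonal, equal to 1 up to index $k+2$, decreasing linearly to 0 at index $2k+2$, and zero afterwards. Then $Dr=r$, $(AD-DA)r=0$, and $\|AD-DA\|\lesssim1/k$. Hence $\|ADz\|\lesssim\eta\|r\|$, while $\|r\|\lesssim\|Dz\|=\|GADz\|\lesssim k\|ADz\|$. Therefore $\eta\gtrsim1/k$.

### 6.3. The last iteration

At iteration $m$ there is no upper bound on $\Gamma_m$, so a separate argument is needed.

**Theorem 6.5** (validity of the stopping conditions). *Assume (6.1), and let $x$ be the vector returned.*

- *If the method stops by S1, then $\|b-Ax\|\le3\tau\|A\|\|x\|$, and so $\eta(x)\le3\tau$.*
- *If it stops by S2, then $\eta(x)\lesssim m\tau$.*

*Proof.* Take $k=m$ and $s=\phi_m/\phi_{m-1}\le1$. Lemma 6.1 and Theorem 5.2 apply at iteration $m-1$ (trivially if $m=1$). Applying $G$ to (4.3) and using (3.5) gives

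$$\tilde y_m=s^2y_{m-1}+\zeta a_m+v,\qquad\zeta=e_{m+1}^T\xi_m-\pi\phi_m^2, \tag{6.2}$$

where $\|v\|\le\Gamma_{m-1}\|\xi_m\|$. Thus $\|v\|$ and $\|Yv\|$ are $O(1/C_0)\tilde\chi_m$. We first show that

$$s^2\chi_{m-1}\le2\tilde\chi_m\quad\Longrightarrow\quad\|x_m\|\ge\tilde\chi_m/2. \tag{6.3}$$

Let $C_1$ be a large absolute constant, fixed before $C_0$. If $\|a_m\|\le C_1m/\tau$, then $\delta\Gamma_m\lesssim C_1/C_0$, and Theorem 5.2 gives (6.3).

Suppose instead that $\|a_m\|>C_1m/\tau$. We have $Sa_m\in\mathbb R^{m-1}$ and $STa_m=Se_{m+1}$. By Lemma 2.2,

$$\|Sa_m\|\le\Gamma_{m-1}\|TSa_m\|\lesssim(\sqrt m/\tau)(1+m\varepsilon\|a_m\|).$$

Hence (2.2) gives $\|Ya_m\|\lesssim(1/C_1+1/C_0)\|a_m\|$. Under the hypothesis of (6.3), equation (6.2) gives $\|\zeta a_m\|\le4\tilde\chi_m$. Therefore

$$\|Y\tilde y_m\|\le s^2\chi_{m-1}/8+O(1/C_1+1/C_0)\tilde\chi_m\le\tilde\chi_m/3 .$$

Now (6.3) follows from (2.2) and (4.2).

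*Stopping by S1.* Lemma 6.1 and S1 give $s^2\chi_{m-1}\le3\phi_m/(2\tau)\le2\tilde\chi_m$. So $\|x_m\|\ge\tilde\chi_m/2$. By Theorem 5.1, $\|b-Ax_m\|\le\frac32\tau\tilde\chi_m\le3\tau\|x_m\|$.

*Stopping by S2.* We claim that $\|a_m\|\ge1/\tau$. If not, then $\Gamma_m\lesssim\sqrt m/\tau$ and

$$\|Gf_m\|\le\chi_{m-1}/\phi_{m-1}+\|a_m\|\le3/\tau .$$

Then $d_m=Gf_m+G(Td_m-f_m)$ and (4.4) give $\|d_m\|\le6/\tau$. This contradicts S2, which says $\|d_m\|\ge8/\tau$.

Let $x_j$ be the vector returned, and put $X=\tilde\chi_j/\phi_j^2$. By the selection rule, both $\tilde\chi_m/\phi_m^2$ and $\chi_{m-1}/\phi_{m-1}^2$ are at most $2X$. We have $\|x_j\|\ge\tilde\chi_j/2$, by Theorem 5.2 if $j=m-1$ and by (6.3) if $j=m$.

Equation (6.2) gives $|\zeta|\|a_m\|\lesssim\phi_m^2X$, and so

$$|\pi|\le(|\zeta|+\|\xi_m\|)/\phi_m^2\lesssim\tau X .$$

Lemma 3.5 applies with $B\lesssim\sqrt m$. Using $\|V\|\lesssim\sqrt m$, it yields

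$$\|V(q_j-z_j)\|\lesssim m\tau\tilde\chi_j,\qquad\|AVz_j\|\lesssim\sqrt m\,\tau\phi_j .$$

Lemma 6.2 completes the proof. ∎

*Remark 6.2* (exact termination). Theorem 6.5 also holds if the computed $\beta_{m+1}$ is zero. For the analysis, replace it by an arbitrarily small positive number and let $v_{m+1}$ be any unit vector. This preserves (2.1).

If $\hat\gamma_m\ne0$, the computed $c_m=\pm1$ and the last diagonal of $R_m$ remain correct to relative accuracy $O(\varepsilon)$. Only $s_m$ and $\hat\phi_m$ change, by arbitrarily little, so $x_m$ is unaffected and S1 holds.

The case $\hat\gamma_m=0$ can arise only when $\beta_{m+1}=0$. After the replacement we have $c_m=0$, so $q_m=q_{m-1}$ and $Tq_{m-1}$ is arbitrarily small. Lemma 6.2 with $z=q_{m-1}$ gives $\eta(x_{m-1})\lesssim\delta$.

### 6.4. Termination

**Theorem 6.6** (iteration count). *Assume (6.1). Whether or not $b\in\mathrm{range}(A)$, the method stops after $m\lesssim\kappa\log(2\kappa/\tau)$ iterations. If $A$ is positive semidefinite, then $m\lesssim\sqrt\kappa\log(2\kappa/\tau)$.*

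*Proof.* We may assume $k\equiv m-1\ge1$. Let $\delta'=\|\widetilde A-\mathcal A\|$. An eigenvalue of $\widetilde A$ outside $[-\delta',\delta']$ has modulus between $\max(\delta',1/\kappa-\delta')\ge1/(2\kappa)$ and 2. It is positive if $A$ is semidefinite.

A Chebyshev polynomial in $t^2$ provides $f$ with $\deg f<k$, $f(0)=1$, and $|f|\le\Delta$ at these eigenvalues, where $\Delta\lesssim e^{-k/(4\kappa)}$. In the semidefinite case a Chebyshev polynomial in $t$ gives $\Delta\lesssim e^{-k/\sqrt\kappa}$.

Since $Zf=f(\widetilde A)Ze_1$, we have $\|Tf\|\le\delta'\|f\|+2\Delta$. Also $\phi_k\le\|f\|$. The bounds $\Gamma_k\ge\chi_k/\phi_k\gtrsim(1-\phi_k)/\phi_k$ and $\Gamma_k\gtrsim1$ give $\Gamma_k\gtrsim1/\phi_k$. Together with $\Gamma_k\ge\|f\|/\|Tf\|$, this yields

$$1/\Gamma_k\lesssim\min\{\|f\|,\ \delta+\Delta/\|f\|\}\le\delta+\sqrt\Delta .$$

Lemma 6.1 and $\sqrt k\,\delta\le\tau/C_0$ now give $\tau^2\lesssim k\Delta$, which implies both bounds. ∎

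**Corollary 6.7.** *There are absolute constants $C,c>0$ such that the following hold for every symmetric $A\neq0$ and every $b\ne0$.*

1. *If $\tau=C_0K^3\varepsilon\le1$, the vector returned satisfies $\eta(x)\le C(1/K+K^4\varepsilon)$.*
2. *If also $K>C\kappa\log(2\kappa/\varepsilon)$, then $\eta(x)\le CK^4\varepsilon$. For positive semidefinite $A$, it suffices that $K>C\sqrt\kappa\log(2\kappa/\varepsilon)$.*
3. *Let $0<\mathit{tol}<1$ and $\varepsilon\le c\,\mathit{tol}^5$. With $K=\lceil C/\mathit{tol}\rceil$ and $\tau=\mathit{tol}/(CK)$, we have $\eta(x)\le\mathit{tol}$. For positive semidefinite $A$, the same holds with $K=\lceil\sqrt{C/\mathit{tol}}\,\rceil$.*

*Proof.* Theorem 6.5 covers S1 and S2, and Theorem 6.4 covers S3. In part 2, Theorem 6.6 excludes S3. In part 3, the conditions on $\tau$ require $\varepsilon$ to be below a small multiple of $\mathit{tol}^5$, or of $\mathit{tol}^{9/2}$ in the semidefinite case. ∎

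For an explicitly stored matrix, $\varepsilon\lesssim n^{3/2}\varepsilon_0$. Part 3 then needs $O(\log(2n/\mathit{tol}))$ significand bits and a fixed number of work vectors.

## 7. Conclusion

Loss of orthogonality does not invalidate the scalar estimates of MINRES-QLP. Under (6.1) and the stopping rule of Table 6.1, a small recurred residual certifies a backward error $3\tau$, and a small QLP diagonal certifies a backward error $O(m\tau)$. Until one of these occurs, the backward error is bounded by the optimal order $1/k$. This gives a rigorous form of the stability claim in [2], together with a threshold for $\gamma_k^{(4)}$.

We have not optimized the powers of $k$ or the constants. The factor $C(M)$ in Lemma 3.3 makes $C_0$ far too large for numerical guarantees in double precision, so the results of section 6 should be read as statements about orders of magnitude and required precision. Theorem 5.1 does not involve this factor.

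The analysis does not cover preconditioning, the transfer from MINRES to MINRES-QLP, or the truncation used to approximate the minimum-length solution. We also do not know whether the same bounds hold when $E$ must be symmetric.

## Appendix A. Proof of Lemma 2.2

We have $I-S=(I+U)^{-1}$ and $V^TV=(I+U)^T(I+U)-U^TU$. Hence

$$(I-S)^TV^TV(I-S)=I-S^TS,$$

and $\|S\|\le1$. With $Z_j=V(I-S)S^j$, the sum $\sum_jZ_j^TZ_j$ telescopes to $I$, because $S^{k+1}=0$.

On $\mathbb R^k$, Lemma 2.1 gives $H'\equiv TS-ST=(I-S)H(I-S)$, so $\|H'\|_F\lesssim k\varepsilon$. Moving $T$ past each factor $S$ gives

$$AZ_j-Z_jT=F(I-S)S^j-VH'S^j+\sum_{i=0}^{j-1}Z_{j-1-i}H'S^i .$$

Stacked over $j$, the first two terms have Frobenius norm $\lesssim k^2\varepsilon$. For each fixed $i$, the stacked terms of the sum have Frobenius norm at most $\|H'\|_F$, because $Z^TZ=I$. Thus $D\equiv\mathcal AZ-ZT$, restricted to $\mathbb R^k$, has $\|D\|_F\lesssim\delta$.

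Let $\bar Z$ be the first $k$ columns of $Z$. The matrix $\bar Z^TD$ is symmetric, and

$$\widetilde A=\mathcal A-D\bar Z^T-\bar ZD^T+\bar Z(\bar Z^TD)\bar Z^T$$

has the required properties. ∎
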